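# Free Lunches on the Discrete Lipschitz Class without a Known Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The No-Free-Lunch theorem leaves room for useful optimizers on structured classes of functions. Jiang and Chen showed that the subthreshold-seeker outperforms random search on a discrete Lipschitz function, provided that its threshold lies sufficiently far below a quantile of that unknown function. In this paper, we remove this assumption. We first determine when a single algorithm can improve on random search somewhere in the class while losing nowhere. We then construct a self-tuning seeker that is at least as good as random search in expectation on every function of the class and at every budget. On a space of $n$ points, it also matches every seeker whose threshold is valid with some margin, up to $O(\log n)$ evaluations plus the waiting time for one high value. Finally, we prove that both terms are optimal up to constant factors.

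## 1 Introduction

Since the work of Wolpert and Macready [1], any general claim for a search heuristic has had to contend with the No-Free-Lunch (NFL) theorem. Schumacher et al. [2] showed that its conclusion holds exactly on the classes closed under permutation. Failure of NFL on a class, however, does not by itself provide an algorithm that should be preferred to random search throughout that class.

Several studies have looked for such an algorithm. Christensen and Oppacher [3] proposed the submedian-seeker, and Whitley and Rowe [4] extended it to the subthreshold-seeker. Jiang and Chen [5] analyzed the latter on the discrete Lipschitz class, counting the visited points that belong to the best $\alpha$ fraction of the search space. Their main theorem, the closest predecessor of this paper, needs a threshold chosen with knowledge of the objective function. They examined estimated thresholds experimentally, without proving a corresponding performance guarantee.

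Later, Malherbe and Vayatis [6] proved that their Lipschitz optimizer LIPO stochastically dominates random search in the best value found. LIPO discards points that cannot improve on the incumbent. Those points may belong to the best $\alpha$ fraction, so their argument does not cover the present measure. Wallace [7] compared local and blind search under assumptions on the distribution of costs. In online learning, Even-Dar et al. [8] and Wu et al. [9] protected a learner against a baseline up to an additive or a multiplicative loss.

This study allows no expected loss against the baseline. We give one algorithm, knowing only the graph, the codomain, the Lipschitz constant $K$ and $\alpha$, that satisfies the inequality of Jiang and Chen on the entire class. Suppose moreover that at most $(1-\epsilon)\alpha n$ points have value at most $\theta+K$, and that $H$ points have value above $\theta+2K$. Then our algorithm trails the seeker with threshold $\theta$ by at most

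$$\frac{72\ln n}{\epsilon^2\alpha}+\frac{n+1}{H+1}+2$$

points in expectation, simultaneously for all such $\theta$ and all budgets. We estimate the threshold by a confidence bound for a quantile, which is a standard device (see, e.g., [10]). The new ingredient is a single biased query whose gain pays for the occasional failure of that bound.

Section 2 recalls the framework. Section 3 defines safe algorithms and characterizes when they can gain. Section 4 presents the algorithm and the main result, Theorem 11. Section 5 proves the matching lower bounds, and section 6 concludes.

## 2 A brief review of the subthreshold-seeker

Let $G$ be a connected graph on a set $\mathcal X$ of $n$ vertices, let $m>K\ge1$ be integers, and let $\mathcal Y=\{0,\dots,m\}$. The *discrete Lipschitz class* (DLC) $\mathcal L=\mathcal L(G,\mathcal Y,K)$ consists of the functions $f:\mathcal X\to\mathcal Y$ with $|f(u)-f(v)|\le K$ on every edge $uv$. An algorithm queries distinct vertices $X_1,X_2,\dots$, using the values already seen and its own randomness. Random search (RS) queries them in uniformly random order.

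Throughout, $\alpha\in(0,1/2]$ and $a:=\lfloor\alpha n\rfloor\ge3$. Hence $n\ge6$ and $a\le n-3$.

**Definition 1** (Performance measure). *For $f\in\mathcal L$, let $F(t):=|\{x: f(x)\le t\}|$. A vertex $x$ is* good *if $F(f(x))\le a$, and* bad *otherwise. Let $U$ be the number of good vertices. Let $\Psi_L(A,f)$ and $M_L(A,f)$ be the numbers of good and bad vertices among the first $L$ queries of $A$. The* gain *of $A$ over random search is*

$$\Delta_L(A,f):=E[\Psi_L(A,f)]-LU/n .$$

This is the measure of [5], where the largest $t\in\mathcal Y$ with $F(t)\le\alpha n$ is denoted by $\beta_\alpha(f)$. We omit $f$ when it is clear. The *range* of $f$ means the number $\max f-\min f$.

The subthreshold-seeker $STS_\theta$ puts the unvisited neighbors of each queried vertex of value at most $\theta$ into a queue. It serves the queue when possible and otherwise queries a uniformly random unvisited vertex.

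**Theorem 2** (Jiang and Chen [5, Theorems 9 and 10]). *If $f\in\mathcal L$ and $\theta\le\beta_\alpha(f)-K$, then $\Delta_L(STS_\theta,f)\ge0$ for all $L$. If also $\min f\le\theta$, the inequality is strict for $2\le L\le n-1$.*

**Example 3** (A fixed threshold can lose). *Let $0\le\theta<m$ be an integer. Let $f=\theta$ at two nonadjacent vertices and $f=\theta+1$ elsewhere. If the first query of $STS_\theta$ is good, its second is bad. Thus $\Delta_2(STS_\theta,f)=-2/(n(n-1))$.*

We use two standard facts. First, a binomial or hypergeometric variable $Z$ with mean $\mu$ satisfies

$$Prob\{Z\le(1-\gamma)\mu\}\le e^{-\gamma^2\mu/2},\qquad Prob\{Z\ge\mu+d\}\le e^{-d^2/(2(\mu+d/3))}\tag{1}$$

for $0\le\gamma\le1$ and $d>0$ [11, Theorems 2.1 and 2.10]. Second, in a uniformly random ordering of $\mathcal X$, the first member of a given $H$-element set has expected position $(n+1)/(H+1)$. For $H=0$, this position is defined to be $n+1$.

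## 3 Safe algorithms

### 3.1 Definition of safety

**Definition 4** (Safety). *An algorithm $A$ is* $\alpha$-safe *if $\Delta_L(A,f)\ge0$ for all $f\in\mathcal L$ and all $L$. It is* totally safe *if, for all $f\in\mathcal L$, all $L$ and all $t\in\mathcal Y$,*

$$\Delta_L^t(A,f):=E\big[|\{i\le L:f(X_i)\le t\}|\big]-LF(t)/n\ge0 .$$

Let $\chi$ be the indicator of the good vertices. Let $p_i$ be the proportion of good vertices among those unvisited just before query $i$, and put $e_i:=E[\chi(X_i)-p_i]$. The next identity makes explicit the recursion used in [5].

**Lemma 5.** *For $L\le n-1$, we have $\Delta_L=\sum_{i=1}^L e_i\,(n-L)/(n-i)$. Moreover, $\Delta_n=0$.*

*Proof.* Since $E[p_i]=U/n-\Delta_{i-1}/(n-i+1)$,

$$\Delta_i=\Delta_{i-1}+e_i+E[p_i]-\frac Un=e_i+\frac{n-i}{n-i+1}\Delta_{i-1}.$$

Divide by $n-i$ and sum. The last assertion holds because $\Psi_n=U$. □

We will use the following averaging argument, familiar from NFL [1, 2]. Suppose that $f$ is drawn from a distribution on $\mathcal L$ under which, given any history, all unvisited vertices are equally likely to be good. Then each $e_i$, and hence each $\Delta_L$, averages to zero. An $\alpha$-safe algorithm therefore has zero gain on every function in the support.

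### 3.2 Safety and NFL

NFL holds on $\mathcal L$ exactly when $G$ is complete [5, Theorem 8]. Whenever it fails, random search can be improved without any loss.

**Theorem 6** (Criterion for an $\alpha$-safe gain). *Some $\alpha$-safe algorithm has positive gain for some $f$ and $L$ if and only if $G$ is not complete.*

*Proof.* If $G$ is complete, apply the averaging argument to a uniformly random permutation of $f$.

Otherwise, modify query $a+2$ of RS. Suppose that the history consists of $a$ vertices of value at most $1$ and one vertex of value at least $K+1$ with an unvisited neighbor $v$. Then $f(v)\ge1$, so $F(f(v))\ge a+1$ and $v$ is bad. In this event, choose uniformly among the unvisited vertices other than $v$. All $e_i$ are nonnegative, so the algorithm is $\alpha$-safe.

Take nonadjacent vertices $u,y$, and set $f(u)=0$, $f(y)=K+1$ and $f=1$ elsewhere. As $a\le n-3$, with positive probability the first $a+1$ queries include $y$ and miss both $u$ and a neighbor of $y$. Since $u$ is good, $e_{a+2}>0$. □

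For totally safe algorithms, which need not know $\alpha$, we can identify exactly the functions that permit a gain. A *witness* for $f$ is a pair of edges $xu$, $yv$ with $f(y)-f(x)\ge2K$ and $f(u)<f(v)$. Its four vertices are necessarily distinct. Every function of range greater than $2K$ has a witness.

**Theorem 7** (Criterion for a totally safe gain). *There is a totally safe algorithm such that, for every $f$ with a witness, some $t$ satisfies $\Delta^t_L>0$ for all $3\le L\le n-1$. If $f$ has no witness, every totally safe algorithm has $\Delta^t_L=0$ on $f$ for all $t$ and $L$.*

*Proof.* Draw a uniformly random ordering and query its first two vertices $x,y$. If $f(y)-f(x)\ge2K$, draw uniformly random neighbors $u$ of $x$ and $v$ of $y$, and exchange them in the ordering if $v$ precedes $u$. Then follow the ordering. Neither $u$ nor $v$ has been visited, and

$$f(u)\le f(x)+K\le f(y)-K\le f(v).$$

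So the exchange decreases none of the counts. Given a witness, with positive probability its edges are selected and the ordering is $(x,y,v,\dots,u)$. The count for $t=f(u)$ then increases for all $3\le L\le n-1$.

Now suppose that $f$ has no witness, so that its range $\rho$ is at most $2K$. The case $\rho=0$ is trivial. Put $c=\min f+\lceil\rho/2\rceil-\frac12$ if $0<\rho<2K$, and $c=\min f+K$ if $\rho=2K$. Let $f^*(x)$ be the integer closest to $c$ that lies strictly on the other side of $c$ from $f(x)$, with $f^*(x)=c$ if $f(x)=c$. These values belong to $\mathcal Y$. Every $g$ with $g(x)\in\{f(x),f^*(x)\}$ for all $x$ belongs to $\mathcal L$:

- If $\rho<2K$, the values $c\pm\frac12$ are within $K$ of each other and of every value of $f$.
- If $\rho=2K$, the absence of a witness forces every neighbor of a minimizer or maximizer to have value $c$. An edge with an endpoint of value $c$ causes no violation, since $|g-c|\le K$. On any other edge, both endpoints satisfy $1\le|f-c|\le K-1$. Then $K\ge2$, and replacing one or both values by $c\pm1$ preserves the constraint.

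Choose the values $g(x)\in\{f(x),f^*(x)\}$ independently, each with mean $c$. Then $g=f$ with positive probability. Every newly queried value has conditional mean $c$, so

$$\sum_{t=0}^{m-1}\Delta_L^t(A,g)=\frac Ln\sum_x g(x)-E\Big[\sum_{i\le L}g(X_i)\Big]$$

averages to zero. If $A$ is totally safe, all terms on the left are nonnegative, so they vanish at $g=f$. Also, $\Delta_L^m=0$ trivially. □

**Corollary 8.** *Some totally safe algorithm has $\Delta_L^t>0$ for some $f$, $t$ and $L$ if and only if $m\ge2K$ and $G$ is not complete multipartite.*

*Proof.* A graph is complete multipartite exactly when any two nonadjacent vertices have the same neighbors. A witness requires $m\ge2K$ and nonadjacent $x,y$. If these had the same neighbors, we would get $f(u)\ge f(y)-K\ge f(x)+K\ge f(v)$, a contradiction.

Conversely, take nonadjacent $x,y$ and a vertex $u$ adjacent to $x$ but not to $y$. Set $f(x)=0$, $f(u)=K-1$, $f(y)=2K$ and $f=K$ elsewhere. This function belongs to $\mathcal L$ and has a witness. □

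## 4 DLC and the safe subthreshold-seeker

The algorithms of section 3 gain at most one point. We now combine safety with the much larger gains of a well-tuned subthreshold-seeker.

### 4.1 Safe subthreshold-seeker

The first component learns a threshold from its random restarts. Put $\lambda:=9\ln n$. For an ordering $\sigma$ of $\mathcal X$, let $Z_s(t):=|\{i\le s:f(\sigma_i)\le t\}|$.

**Algorithm 1** (Confidence seeker, CS). Draw a uniformly random ordering $\sigma$. **For** rounds $s=1,\dots,n$ **do**:

1. **If** $\sigma_s$ is unvisited, query it.
2. Let $t_s$ be the largest $t\in\mathcal Y$ with $Z_s(t)\le\alpha s-\sqrt{2\alpha s\lambda}$, or $-\infty$ if there is none.
3. **If** two of $f(\sigma_1),\dots,f(\sigma_s)$ differ by more than $2K$, **then while** some unvisited vertex has a visited neighbor of value at most $t_s-K$, query such a vertex.

The estimate $t_s$ is occasionally too large, and the second component pays for this. If $f(y)-f(x)>2K$, then all neighbors of $x$ are good or all neighbors of $y$ are bad. We do not know which alternative holds. We therefore favor a neighbor of $x$ and disfavor a neighbor of $y$, using one further sample to balance the two actions.

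**Algorithm 2** (Compensator, CP). Fix a neighbor $\nu(x)$ of each vertex $x$.

1. Make three queries $x,y,z$ as in RS. Put $u=\nu(x)$, $v=\nu(y)$ and $c=f(x)+K$.
2. **If** $f(y)-f(x)>2K$ and $z\notin\{u,v\}$, **then** put
$$h(z):=\frac{a-5/2}{n-5}-\mathbf 1[f(z)\le c].$$
Draw the fourth query with weight $(3+h(z))/2$ on $u$, weight $(1+h(z))/2$ on $v$, and weight $1-h(z)/(n-5)$ on every other unvisited vertex.
3. Make all remaining queries as in RS.

In step 2, we have $f(u)\le c<f(v)$, and $x,y,u,v$ are distinct. Since $3\le a\le n-3$,

$$|h(z)|\le1-\frac1{2(n-5)} .\tag{2}$$

Thus the weights are positive. Their sum is $n-3$.

**Algorithm 3** (Safe subthreshold-seeker, SSS). With probability $1/n$, run CP. Otherwise, run CS.

### 4.2 Safe subthreshold-seeker on DLC

Call a pair $(x,y)$ *productive* if $f(y)-f(x)>2K$ and some vertex other than $x$ is good.

**Lemma 9.** *CP is $\alpha$-safe. If $f$ has a productive pair, then $\Delta_L(CP,f)\ge(n-L)/(2n^6)$ for all $L\ge4$.*

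*Proof.* Only $e_4$ can be nonzero. Fix $x,y$ with $f(y)-f(x)>2K$, and let $W=\mathcal X\setminus\{x,y,u,v\}$. For $z\in W$, put

$$B(z):=\frac{1+h(z)}2\chi(u)-\frac{1-h(z)}2\chi(v)-\frac{h(z)}{n-5}\sum_{w\in W\setminus\{z\}}\chi(w),$$

and let $D(x,y):=\sum_{z\in W}B(z)$. Given the history $x,y,z$, the mean of $\chi(X_4)-p_4$ is $B(z)/(n-3)$. Therefore

$$e_4=\frac{1}{n(n-1)(n-2)(n-3)}\sum_{f(y)-f(x)>2K}D(x,y).$$

For $w\in W$, let $k_w$ count the vertices of $W\setminus\{w\}$ with value at most $c$. Since $|W|-1=n-5$,

$$\sum_{z\in W\setminus\{w\}}h(z)=a-\frac52-k_w .\tag{3}$$

As $f(u)<f(v)$, there are three cases.

- *$u$ is good and $v$ is bad.* Let $\bar\chi\in[0,1]$ be the mean of $\chi$ on $W\setminus\{z\}$. By (2),
$$B(z)=\tfrac12+h(z)\big(\tfrac12-\bar\chi\big)\ge\frac1{4(n-5)}.$$
Since $|W|\ge2$, we get $D(x,y)\ge1/(2(n-5))$.

- *Both are good.* Exchanging the sums and using (3) gives
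$$D(x,y)=\frac1{n-5}\sum_{w\in W\text{ bad}}\Big(a-\frac52-k_w\Big).$$
The vertices counted by $k_w$, together with $x,u,v$, have values at most $f(v)$. Hence $k_w+3\le a$, and each summand is at least $1/2$. There are at least $n-a\ge3$ bad vertices, none among $x,u,v$, so the sum is nonempty.

- *Both are bad.* In the same way,
$$D(x,y)=\frac1{n-5}\sum_{w\in W\text{ good}}\Big(k_w-a+\frac52\Big).$$
We have $F(c)\ge F(f(u))\ge a+1$. Among the vertices of value at most $c$, only $x,u,w$ can be omitted from $k_w$. Hence $k_w\ge a-2$, and each summand is at least $1/2$. The vertex $y$ is bad because $f(y)>f(u)$. So the sum is nonempty if $(x,y)$ is productive.

Thus $D(x,y)\ge0$ always, and $D(x,y)\ge1/(2n)$ for a productive pair. It follows that $e_4\ge0$, and that $e_4\ge1/(2n^5)$ if a productive pair exists. Apply Lemma 5. □

We say that an integer $\theta\ge0$ has *margin* $\epsilon\in(0,1]$ for $f$ if

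$$F(\theta+K)\le(1-\epsilon)\alpha n .$$

With $\epsilon=0$, this would be exactly the hypothesis of Theorem 2. We write $H:=n-F(\theta+2K)$.

We couple CS, RS and $STS_\theta$ through the same ordering $\sigma$. RS follows $\sigma$. In round $s$, $STS_\theta$ queries $\sigma_s$ if it is unvisited and then empties its queue. This has the correct distribution: given the completed rounds, the rest of $\sigma$ is uniformly ordered, so its first unvisited member is uniform among the unvisited vertices.

**Lemma 10.** *Under this coupling, the following hold for every $f\in\mathcal L$.*

1. *With probability at least $1-n^{-8}$, we have $M_L(CS)\le M_L(RS)$ for all $L$.*
2. *Let $\theta$ have margin $\epsilon$, let $s_0=\lceil8\lambda/(\epsilon^2\alpha)\rceil$, and let $T$ be the first position in $\sigma$ of a value above $\theta+2K$. With probability at least $1-2n^{-8}$,*
$$M_L(CS)\le\max\{s_0,\,T,\,M_L(STS_\theta)\}\quad\text{for all }L.$$

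*Proof.* Let $t^*$ be the least value with $F(t^*)>\alpha n$. If $t_s\ge t^*$, then $Z_s(t^*)\le(1-\gamma)\alpha s$, where $\gamma=\sqrt{2\lambda/(\alpha s)}$. This is impossible for $\gamma>1$. For $\gamma\le1$, it has probability at most $e^{-\lambda}=n^{-9}$ by (1), because $E[Z_s(t^*)]>\alpha s$. Hence the event $\Omega_1$ that $t_s<t^*$ for all $s$ has probability at least $1-n^{-8}$.

On $\Omega_1$, each vertex queried in step 3 has value at most $t_s$ and is good. So if the $j$-th bad vertex of $\sigma$ has position $r_j$, it is also the $j$-th bad query of CS. It is preceded by exactly the vertices visited in the first $r_j-1$ rounds. These include $\sigma_1,\dots,\sigma_{r_j-1}$, so CS makes its $j$-th bad query no earlier than RS does. This proves part 1.

For $s\ge s_0$, apply (1) with $d=\epsilon\alpha s/2$ to $Z_s(\theta+K)$, whose mean is at most $(1-\epsilon)\alpha s$. Except with probability $e^{-\epsilon^2\alpha s/8}\le n^{-9}$,

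$$Z_s(\theta+K)\le(1-\epsilon/2)\alpha s\le\alpha s-\sqrt{2\alpha s\lambda}.$$

Note that $\theta+K\in\mathcal Y$, because $F(\theta+K)<n$. Hence the event $\Omega_2$ that $t_s\ge\theta+K$ for all $s_0\le s\le n$ has probability at least $1-n^{-8}$.

Call a set *closed* if it contains all neighbors of each of its members of value at most $\theta$. After round $s$, $STS_\theta$ has visited the smallest closed set $C_s$ containing $\sigma_1,\dots,\sigma_s$. We claim that on $\Omega_2$, if $s\ge\max\{s_0,T\}$, then CS has visited all of $C_s$ after round $s$. If none of $\sigma_1,\dots,\sigma_s$ has value at most $\theta$, then $C_s$ consists of these vertices alone. Otherwise, the test in step 3 succeeds, and the visited set of CS is closed because $t_s-K\ge\theta$. This proves the claim.

Every vertex in the queue of $STS_\theta$ is good, so its $j$-th bad query is preceded by exactly $C_{r_j-1}$. If $j>\max\{s_0,T\}$, then $r_j-1\ge\max\{s_0,T\}$. On $\Omega_1\cap\Omega_2$, CS therefore makes its $j$-th bad query no earlier than $STS_\theta$ does. This proves part 2. □

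**Theorem 11** (Performance of SSS on DLC). *The following hold for every $f\in\mathcal L$.*

1. *$\Delta_L(SSS,f)\ge0$ for all $1\le L\le n$.*
2. *If the range of $f$ exceeds $2K$ and $U\ge2$, then $\Delta_L(SSS,f)>0$ for all $4\le L\le n-1$.*
3. *For every $\theta$ with margin $\epsilon$ and every $L$,*
$$E[\Psi_L(SSS,f)]\ge E[\Psi_L(STS_\theta,f)]-R,\qquad R:=\frac{72\ln n}{\epsilon^2\alpha}+\frac{n+1}{H+1}+2 .$$

*Proof.* A finite $t_s$ requires $s\ge2\lambda/\alpha>3$. So both components behave as RS for three queries, and the gain is zero for $L\le3$.

Suppose that $f$ has no productive pair. CS follows $\sigma$ until the test in step 3 first succeeds. At that point it has visited $x,y$ with $f(y)-f(x)>2K$, and no vertex other than $x$ is good. Hence $\Psi_L(CS)=\Psi_L(RS)$ for all $L$. By Lemma 9, the gain of SSS is nonnegative.

Suppose instead that $f$ has a productive pair and $L\ge4$. Every algorithm satisfies $U-(n-L)\le\Psi_L\le U$. Thus Lemma 10 gives $\Delta_L(CS)\ge-(n-L)n^{-8}$. Together with Lemma 9, this yields

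$$\Delta_L(SSS)\ge(n-L)\Big(\frac1{2n^7}-\frac1{n^8}\Big),$$

which is positive for $L<n$. The hypotheses of part 2 supply a productive pair, so parts 1 and 2 follow.

Finally, Lemma 10 gives

$$E[M_L(CS)]\le E[M_L(STS_\theta)]+s_0+\frac{n+1}{H+1}+2n^{-7}.$$

Running CP with probability $1/n$ costs at most $U/n\le1/2$ in expectation. Since $s_0\le72\ln n/(\epsilon^2\alpha)+1$, part 3 follows. □

The gain established in part 2 is small. Part 3 provides large gains, as the next corollary shows.

**Corollary 12.** *Let $\theta$ have margin $\epsilon$. In the subgraph induced by $\{f\le\theta\}$, let $V_L$ be the number of vertices in components of size at least $L$. Then*

$$E[M_L(STS_\theta)]\le\frac n{V_L+1}\qquad\text{and}\qquad E[\Psi_L(SSS)]\ge L-R-\frac n{V_L+1}.$$

*Proof.* Let $T'$ be the first position in $\sigma$ of one of these $V_L$ vertices. By the end of round $\min\{T',n\}$, $STS_\theta$ has made at least $L$ queries, at most $T'-1$ of them bad. We have $E[T'-1]\le n/(V_L+1)$. The second bound follows from Theorem 11. □

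For instance, if $\alpha$ and $\epsilon$ are fixed and $H,V_L=\Omega(n)$, then SSS makes only $O(\log n)$ bad queries in expectation among its first $L$. Random search makes at least $(1-\alpha)L$.

## 5 The price of an unknown threshold

Define the *regret* of $A$ as $E[\Psi_L(STS_\theta,f)]-E[\Psi_L(A,f)]$. We show that both main terms of $R$ are necessary in the worst case, already when $G$ is the path $v_1v_2\dots v_n$.

### 5.1 The logarithmic term

The first bound applies to all algorithms, whether safe or not. It adapts the change-of-measure argument of Lai and Robbins [12].

**Theorem 13** (Lower bound for learning the threshold). *Fix $\alpha$, $K$, $m\ge5K$ and $\epsilon\in(0,1/4]$. Let $G$ be a sufficiently long path. For every algorithm $A$, there are $f\in\mathcal L$ and a threshold $\theta$ with margin $\epsilon$ and $H\ge n/3$ such that the regret at $L=\lfloor\sqrt n\rfloor-10$ is at least $\ln n/(110\epsilon^2\alpha)$.*

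*Proof.* Divide the path into blocks of $b=\lfloor\sqrt n\rfloor$ consecutive vertices, giving the fewer than $b$ leftover vertices the value $5K$. Each block receives a level $\ell\in\{0,2K,5K\}$, and its $i$-th vertex receives the value

$$\max\{\ell,\ 5K-K\min(i-1,b-i)\}.$$

The resulting function belongs to $\mathcal L$. Each block has at least $L$ consecutive vertices whose value is its level.

Put $\eta=\epsilon^2\alpha$. Draw the levels independently from one of two distributions:

| | $\ell=0$ | $\ell=2K$ | $\ell=5K$ |
|---|---|---|---|
| $P$ | $0$ | $(1-2\epsilon)\alpha$ | $1-(1-2\epsilon)\alpha$ |
| $Q$ | $\eta$ | $(1+\epsilon)\alpha$ | $1-(1+\epsilon)\alpha-\eta$ |

Since $Q(5K)\ge11/32>1/3$, their relative entropy $\kappa=\sum_\ell P(\ell)\ln(P(\ell)/Q(\ell))$ satisfies

$$\kappa\le\sum_\ell\frac{(P(\ell)-Q(\ell))^2}{Q(\ell)}\le\eta+9\eta+3\Big(\frac{13}4\epsilon\alpha\Big)^2\le26\eta .$$

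Call a draw *typical* if the frequency of each level is within $n^{-1/8}$ of its probability. By (1), an atypical draw has probability $o(1/n)$. Use $\theta=2K$ under $P$ and $\theta=0$ under $Q$. For typical draws and large $n$, these thresholds have margin $\epsilon$, with $H\ge n/3$ and $V_L\ge\eta n/2$. Corollary 12 gives $E[M_L(STS_\theta)]\le2/\eta$.

Let $r$ be the largest regret of $A$ over these typical instances, and put $r'=r+2/\eta+1\ge1$. On each typical instance, $E[M_L(A)]\le r'-1$. Hence, for large $n$, the mean of $M_L(A)$ is at most $r'$ under both distributions.

Let $N$ be the number of blocks touched in $L$ queries. Under $P$, the first query in a block has value $5K$, and is therefore bad, with conditional probability at least $1/2$. Thus $E_P[N]\le2r'$.

Let $\Omega_0$ be the event that no block of level $0$ is touched. A typical draw from $Q$ has $F(2K)>\alpha n$, so all its good vertices lie in blocks of level $0$. Consequently,

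$$Q(\Omega_0)\le\frac{r'-1}L+o(1/n)\le\frac{r'}L .$$

Record the level of each block when it is first touched, and let $\Lambda$ be the product of $Q(\ell)/P(\ell)$ over the touched blocks. Summing over the possible records gives $Q(\Omega_0)=E_P[\Lambda]$. Each new level is independent of the past, so $E_P[\ln\Lambda]=-\kappa E_P[N]$. By Jensen's inequality,

$$\frac{r'}L\ge e^{-\kappa E_P[N]}\ge e^{-52\eta r'} .$$

Either $r'\ge\ln^2n$, or $52\eta r'\ge\ln(L/r')\ge(\frac12-o(1))\ln n$. In both cases, $r\ge\ln n/(110\eta)$ for large $n$, uniformly in $A$. □

### 5.2 The waiting time for a high value

CS postpones local search until it has seen a difference greater than $2K$. We now show that safety can force such a delay. The proof combines the averaging argument with the standard observation that the behavior of a query algorithm is described by low-degree polynomials [13]. The lemma holds on any connected graph.

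**Lemma 14.** *Suppose that the good set of $f$ is $S=\{f\le t\}\neq\emptyset$ for an integer $t$, and that $t+1-K\le f\le t+K$. Then every $\alpha$-safe algorithm $A$ has $\Delta_L(A,f)=0$ for all $L\le n-a$.*

*Proof.* Both $t$ and $t+1$ belong to $\mathcal Y$ and are within $K$ of every value of $f$. Thus any function whose value at each $x$ lies in $\{f(x),t,t+1\}$ belongs to $\mathcal L$.

For $J\subseteq\mathcal X\setminus S$, let $f_J$ equal $f$ on $S\cup J$ and $t+1$ elsewhere. First suppose that $|J|\le n-a-1$. For each set $I$ of $U$ vertices, define

$$g_I(x)=\begin{cases}\min\{f_J(x),t\}&\text{if }x\in I;\\ \max\{f_J(x),t+1\}&\text{otherwise.}\end{cases}$$

Exactly $U\le a$ vertices satisfy $g_I\le t$, and at least $n-|J|>a$ satisfy $g_I\le t+1$. So the good set of $g_I$ is $I$. The value $g_I(x)$ depends on $I$ only through whether $x\in I$. For uniformly random $I$, the averaging argument therefore applies. In particular, $A$ has zero gain on $g_S=f_J$.

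For arbitrary $J\subseteq\mathcal X\setminus S$, let $\Phi(J)$ be the expected number of the first $L$ queries that lie in $S$ when $A$ runs on $f_J$. The probability of a given sequence of $L$ queries depends only on the values at its first $L-1$ vertices. Hence $\Phi-LU/n$ is a multilinear polynomial of degree at most $L-1$ in the indicators of membership in $J$. It vanishes whenever $|J|\le L-1$, because $L-1\le n-a-1$. By induction on the size of a monomial, all its coefficients vanish. Taking $J=\mathcal X\setminus S$ proves the lemma. □

**Theorem 15** (Lower bound for safety). *Let $G$ be a path, with $K\ge2$, $m\ge2K+1$ and $\alpha n\ge4$. Let $H$ be an integer with $0\le H\le n/8-1$. For every $\alpha$-safe algorithm, there is $f\in\mathcal L$ with exactly $H$ vertices of value above $2K$ such that $\theta=0$ has margin $1/2$ and the regret at some budget is at least*

$$\frac1{16}\min\Big\{\alpha n,\frac n{H+1}\Big\}-\frac5\alpha .$$

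*Proof.* Let $U=\lfloor\alpha n/2\rfloor$ and $L=\min\{U-1,\lfloor n/(8(H+1))\rfloor\}\ge1$. Define

$$f_0(v_i)=\begin{cases}0&\text{if }i<U;\\K-1&\text{if }i=U;\\2K-1&\text{if }i>U.\end{cases}$$

Its good set is $\{v_1,\dots,v_U\}$. By Lemma 14 with $t=K-1$, the algorithm finds $LU/n\le L/4$ good vertices of $f_0$ in expectation.

Obtain $f$ by raising a uniformly random $H$-element subset of $\{v_{U+2},\dots,v_n\}$ to the value $2K+1$. Then $f\in\mathcal L$, the good set is unchanged, and $F(K)=U\le\alpha n/2$. With the same internal randomness, the runs on $f$ and $f_0$ agree unless the latter queries a raised vertex. There are at least $n/2$ candidates for raising, so this happens within $L$ queries with probability at most $2LH/n\le1/4$. For some choice of $f$, the expected number of good queries is thus at most $L/2$.

For $\theta=0$, we have $V_L=U-1$. Corollary 12 gives $E[M_L(STS_0)]\le n/U\le4/\alpha$. The regret is therefore at least $L/2-4/\alpha$, and $L\ge\frac18\min\{\alpha n,n/(H+1)\}-2$. □

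Regret never exceeds $\alpha n$, so the minimum in Theorem 15 is unavoidable. The function $f_0$ also shows that part 2 of Theorem 11 fails for every $\alpha$-safe algorithm if functions of range $2K-1$ are admitted.

## 6 Conclusions

In this study, we showed that the advantage of subthreshold-seeking on the discrete Lipschitz class does not require advance knowledge of a quantile. A single algorithm is never worse than random search in expectation and competes with every threshold that has a positive margin. Both main terms of its regret are optimal up to constant factors in the worst case. We also characterized the classes that allow a safe gain and, when all thresholds are protected at once, the individual functions that allow one. The best leading constant in the regret remains open, as does a characterization of the individual functions for a fixed $\alpha$.
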